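\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\MK}{\mathcal{K}}
\newcommand{\tv}{d_{\mathrm{tv}}}
\newcommand{\hel}{d_{\mathrm{H}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\fail}{fail}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\clip}{clip}

\title{Pseudo-Global Stability Below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with a shared random seed is $(\eta,1-\beta)$-pseudo-globally stable if, for all but a $\beta$ fraction of seeds, some hypothesis is output with probability at least $\eta$. Ghazi, Kumar and Manurangsi introduced this notion for user-level private learning and used it with $\eta$ close to one. We ask how much smaller $\beta$ can be made by lowering $\eta$.

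For every fixed $\eta\in(0,1)$, we show that the worst-case sample complexity over classes of size $2^d$, at error $\alpha$, is $\Theta_\eta(d^2/(\alpha\beta^{2/k}))$, where $k=\lfloor 1/\eta\rfloor$. The lower bound comes from a quantitative covering theorem for the sphere.

We also determine the rate for each individual class on a finite domain. Apart from finitely many values of $\alpha$, the best $\beta$ with $m$ samples is either exponentially small or $\Theta(m^{-e/2})$ for an \emph{integer} $e\ge k$. If $\eta>1/3$, then $e=k$. This fails at $\eta=1/3$, where the homotopy groups of the $2$-sphere yield partial concept classes with every exponent $e\ge3$.
\end{abstract}

\section{Introduction}

In user-level private learning, each user holds many samples, and all of them must be protected together. Ghazi, Kumar and Manurangsi~\cite{GKM21} showed that very few users are then needed. Their protocols have two steps. First, the users run a learner with a shared random seed, which leads most of them to the same hypothesis. A private selection routine then finds that hypothesis. The guarantee behind the first step, \emph{pseudo-global stability}, has two parameters: for every data distribution, a $\nu$ fraction of the seeds must have a hypothesis that is output with probability at least $\eta$.

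Two edges of the $(\eta,\nu)$ square have since been studied in depth. For $\eta$ near one, the notion is \emph{replicability}~\cite{ILPS22}, whose sample complexity for finite classes was recently settled~\cite{Zha26}. When no seed may fail, it is \emph{global stability}~\cite{BLM20}, and topological obstructions force $\eta$ to be small~\cite{CMY23,DPVV23,CCMY24}.

The region where $\eta\le1/2$ and $\nu<1$ seems to have been overlooked, although it suits the original application. Private selection does not need a majority: a hypothesis held by a third of the users can be found with a constant factor more users. A bad seed, in contrast, affects all users at once. This is why, at failure probability $\beta$, the protocols of~\cite{GKM21} need a number of samples per user that is polynomial in $1/\beta$, while the number of users is only logarithmic in $1/\beta$. We therefore ask:
\begin{center}
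\emph{How much confidence in the seed can be bought by giving up agreement?}
\end{center}

There is an obvious way to buy some. Share $k$ independent seeds of a replicable learner, and let each run pick one of them privately. Unless all $k$ seeds are bad, some hypothesis has probability nearly $1/k$. We show that this repetition is optimal in the worst case, jointly in the dimension, the error and the confidence. We also characterize the classes on which its rate can be beaten.

\subsection{Our Results}

Call a seed \emph{bad} for a distribution if, under that seed, no hypothesis of error at most $\alpha$ is output with probability at least $\eta$. Let $\fail_{\alpha,\eta}(\A)$ be the probability that the seed of the learner $\A$ is bad, in the worst case over realizable distributions. Let $\beta^*_{C,\alpha,\eta}(m)$ be its infimum over $m$-sample learners for the class $C$. Formal definitions appear in Sections~\ref{sec:prelim} and~\ref{sec:def}.

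We begin with a lower bound, which applies to every class and to improper learners.

\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ with the following property. Let $k\ge1$ be an integer, let $\eta\in(\frac1{k+1},1)$, and put $\Delta=\sqrt\eta-1/\sqrt{k+1}$. If $\vc(C)=d>8k$ and $0<\alpha\le1/K$, then for every $m$,
\[
\beta^*_{C,\alpha,\eta}(m)\ \ge\ \left(K+\frac{K\sqrt{\alpha m}}{\Delta\, d}\right)^{-k}.
\]
\end{theorem}

The repetition scheme has to be told $k$, and it falls just short of $\eta=1/k$. Correlated sampling removes both defects.

\begin{theorem}\label{thm:upper}
There is an absolute constant $K'$ with the following property. Let $|C|\ge2$, $\alpha\in(0,1)$ and $m\ge1$, and put $\rho=K'\log|C|/\sqrt{\alpha m}$. There is a single $m$-sample learner $\A$ such that
\[
\fail_{\alpha,1/k}(\A)\le(k^2\rho)^k\ \text{ for all integers }k\ge2,
\qquad
\fail_{\alpha,\eta}(\A)\le\frac{\rho}{1-\eta}\ \text{ for all }\eta\in(\tfrac12,1).
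\]
\end{theorem}

Apply Theorem~\ref{thm:lower} to the class of all functions on $d$ points, and solve both bounds for $m$. This gives the worst-case answer to our question.

\begin{corollary}\label{cor:tight}
Fix $\eta\in(0,1)$ and let $k=\lfloor1/\eta\rfloor$. For $d>8k$, $\alpha\le1/K$ and $\beta\le(4K)^{-k}$, the worst-case sample complexity of $(\alpha,\beta)$-accurate $(\eta,1-\beta)$-pseudo-globally stable learning over classes of size $2^d$ is
\[
\Theta_\eta\!\left(\frac{d^2}{\alpha\,\beta^{2/k}}\right).
\]
\end{corollary}

The dependence on $\eta$ is thus a staircase. Lowering $\eta$ from $0.99$ to $0.51$ saves at most a constant factor, while lowering it from $0.51$ to $0.5$ saves a factor of order $1/\beta$.

We next fix the class and let $m$ grow. The exponent is then always half an integer. This integer, $e_k(C,\alpha)$, is the least dimension of a family of realizable distributions that cannot be covered, with overlap at most $k$, by regions on each of which one hypothesis is accurate (Definition~\ref{def:exp}). The result also holds for partial concept classes~\cite{AHHM21}.

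\begin{theorem}\label{thm:integer}
Let $C$ be a total or partial class on a finite domain, let $\eta\in(0,1)$, and let $k=\lfloor1/\eta\rfloor$. The function $\alpha\mapsto e_k(C,\alpha)$ takes values in $\{k,k+1,\dots\}\cup\{\infty\}$ and has finitely many jumps. If $\alpha\in(0,1)$ is not a jump and $e=e_k(C,\alpha)$, then, with constants depending on $C,\alpha,\eta$,
\[
\beta^*_{C,\alpha,\eta}(m)=\Theta(m^{-e/2})\ \text{ if }e<\infty,
\qquad
\beta^*_{C,\alpha,\eta}(m)\le2^{-\Omega(m)}\ \text{ if }e=\infty.
\]
\end{theorem}

It is tempting to guess that $e$ is always $k$ or $\infty$, so that repetition is optimal whenever the seed matters. This is true for $\eta>1/3$. For partial classes it is false for every $\eta\le 1/3$.

\begin{theorem}\label{thm:which}
Let $k\ge1$.
\\
(i) If $k\le2$ and $\alpha$ is not a jump, then $e_k(C,\alpha)\in\{k,\infty\}$.
\\
(ii) If $k<\vc(C)$, then $e_k(C,\alpha)=k$ for all $\alpha<1/k$.
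\\
(iii) If $e\ge k\ge2$ and the homotopy group $\pi_{e-1}(\Sp^{k-1})$ is nonzero, then some partial class $C$ on a finite domain has $e_k(C,\alpha)=e$ for all $\alpha<1/k$.
\end{theorem}

For example, the Hopf map $\Sp^3\to\Sp^2$ gives a class whose optimal failure probability at $\eta=1/3$ is $\Theta(m^{-2})$, whereas the worst-case rate is $m^{-3/2}$. Since $\pi_n(\Sp^2)\ne0$ for all $n\ge2$~\cite{IMW16}, every integer $e\ge3$ occurs for $k=3$. For each $k\ge3$, infinitely many of the groups $\pi_n(\Sp^{k-1})$ are nonzero~\cite{Ser53}, so infinitely many exponents occur. We do not know whether a \emph{total} class can have $k<e<\infty$. Table~\ref{tab} collects the results.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
Agreement $\eta$ & Samples, worst class of size $2^d$ & Finite exponents $e$ that occur\\
\hline
$(1/2,1)$ & $\Theta_\eta(d^2/(\alpha\beta^2))$, cf.~\cite{Zha26} & $1$\\
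$(1/3,1/2]$ & $\Theta_\eta(d^2/(\alpha\beta))$ & $2$\\
$(1/4,1/3]$ & $\Theta_\eta(d^2/(\alpha\beta^{2/3}))$ & every integer $e\ge3$\\
$(\frac1{k+1},\frac1k]$, $k\ge4$ & $\Theta_\eta(d^2/(\alpha\beta^{2/k}))$ & $k$ and infinitely many larger integers\\
\hline
\end{tabular}
\caption{The two answers to our question. The last column ranges over partial classes.}
\label{tab}
\end{table}

\subsection*{Comparison with Earlier Work}

\begin{itemize}
\item \textbf{Replicability.} Impagliazzo et al.~\cite{ILPS22} proved an inverse-quadratic cost in the disagreement probability for a single coin. For finite classes, after~\cite{BGH23,LMPS26}, Zhang~\cite{Zha26} obtained matching upper and lower bounds, which correspond to the first row of Table~\ref{tab}. We use that upper bound as a black box, and our hard distributions are a subfamily of the ones used there.

\item \textbf{Isoperimetry.} The lower bounds of~\cite{HIK24,Zha26} measure the boundary between the regions of \emph{two} outputs. Once $\eta\le1/2$, such a boundary need not cause a failure. Theorem~\ref{thm:lower} has to measure a set of codimension $k$.

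\item \textbf{Global stability.} The connection between seedless learners and covers of small overlap is due to~\cite{CMY23,DPVV23,CCMY24}; see also~\cite{BHH26}. These works show that a hard distribution \emph{exists}. Our Lemma~\ref{lem:sphere} bounds the \emph{measure} of the hard distributions, and can be read as a quantitative form, for spherical caps, of the local Borsuk--Ulam theorem of~\cite{CCMY24}. The case $e=\infty$ of Theorem~\ref{thm:integer} is essentially their list replicability. The finite exponents are new.

\item \textbf{Correlated sampling.} Its use for stability is from~\cite{GKM21}, and was developed further in~\cite{BGH23,KKMV23}. Lemma~\ref{lem:distinct} is in the spirit of the geometric tail bound of Miller et al.~\cite{MPVX15} for the number of random clusters that meet a ball. It needs only closeness in expected total variation distance.
\end{itemize}

\subsection{Proof Overview}

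We concentrate on Theorem~\ref{thm:lower}. We index hard distributions by the points $z$ of a sphere of dimension about $d/2$, in such a way that a hypothesis $h$ is accurate only inside a cap around some vector $u_h$. Fix a seed. At any $z$, at most $k$ hypotheses have probability above $1/(k+1)$; call them active.

Extend this picture radially to Gaussian space, and push each point along $u_h$ for every active $h$. The length of the push is chosen to tend to infinity as the probability of $h$ approaches $\eta$. The points for which the seed is good are thereby sent to infinity, and Brouwer's theorem shows that the remaining points are mapped \emph{onto} the whole space. The derivative of this map differs from the identity by a matrix of rank at most $k$, so it stretches volume in only $k$ directions. Each push also points outward, where the Gaussian density is smaller. With the right lengths, each direction contributes a factor $1+O(\sqrt{\alpha m}/d)$. The bad set must therefore have measure at least about $(d/\sqrt{\alpha m})^k$.

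For Theorem~\ref{thm:upper}, we show that $k+1$ runs of correlated sampling give distinct outputs only if $k$ separate unlikely events occur.

For Theorem~\ref{thm:integer}, the seed selects a projection of the space of distributions onto an $(e-1)$-dimensional skeleton, where lists of size $k$ suffice. As in the deformation theorem of Federer and Fleming~\cite{FF60}, the projection is singular only in codimension $e$. Theorem~\ref{thm:which} then becomes a question about extending maps into a $(k-1)$-dimensional complex. Such a complex can have homotopy above its own dimension exactly when $k\ge3$.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a finite set and $2^X$ is the set of hypotheses $h:X\to\{0,1\}$. A total class is a nonempty subset of $2^X$. In a \emph{partial} class, concepts may be undefined at some points. Only Theorem~\ref{thm:which}(iii) needs partial classes. A distribution $D$ on $X\times\{0,1\}$ is \emph{realizable} by $C$ if some $c\in C$ satisfies $c(x)=y$ on its support. We write $\err_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. A set is \emph{shattered} if $C$ realizes all its binary labelings, and $\vc(C)$ is the largest size of such a set.

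Norms are Euclidean unless marked otherwise, and $\clip(t)=\min\{1,\max\{0,t\}\}$. We write $\tv$ for total variation distance and $\hel(D,D')=\|\sqrt D-\sqrt{D'}\|$ for Hellinger distance.

\begin{lemma}\label{lem:hel}
For every $[0,1]$-valued function $F$ of $m$ samples,
$\big|\sqrt{\E_{D^m}F}-\sqrt{\E_{(D')^m}F}\big|\le\sqrt m\,\hel(D,D')$.
\end{lemma}
\begin{proof}
By the triangle inequality, the left side is at most $\hel(D^m,(D')^m)$. If $b=\langle\sqrt D,\sqrt{D'}\rangle$, the square of this distance is $2(1-b^m)\le2m(1-b)=m\,\hel(D,D')^2$.
\end{proof}

\subsection{Correlated Sampling}

We use the rejection sampler of~\cite{KT02,Hol07}. For a finite set $\Omega$, its seed is an infinite sequence of independent uniform \emph{darts} in $\Omega\times[0,1]$. Given a distribution $P$ on $\Omega$, it finds the first dart in the region $R(P)=\{(\omega,u):u<P(\omega)\}$ and outputs the first coordinate of that dart. The output $\CS(P)$ has law $P$.

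\subsection{Tools from Learning and Geometry}

\begin{theorem}[\cite{Zha26}]\label{thm:zhang}
For $|C|\ge2$ and $\alpha,\delta,\rho\in(0,1)$, there is a learner $\A$ that uses $O\big((\rho^{-2}\log^2|C|+\log(1/\delta))/\alpha\big)$ samples and satisfies, for every realizable $D$,
\begin{equation}\label{eq:rep}
\Pr_{S,r}[\err_D(\A(S;r))>\alpha]\le\delta,\qquad \Pr_{S,S',r}[\A(S;r)\ne\A(S';r)]\le\rho,
\end{equation}
where $S,S'$ are independent datasets drawn from $D$.
\end{theorem}

\begin{theorem}[\cite{Kas77}]\label{thm:kashin}
There is an absolute constant $\kappa\in(0,1/4]$ such that, for every $n$, some $n$-dimensional subspace $E\subseteq\R^{2n}$ satisfies $\|z\|_1\ge4\kappa\sqrt{2n}\,\|z\|$ for all $z\in E$.
\end{theorem}

We also use the following consequence of the area formula~\cite{EG92}. If $W\subseteq\R^n$ is open, $F:W\to\R^n$ is locally Lipschitz and onto, and $\gamma$ is a probability density on $\R^n$, then
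\begin{equation}\label{eq:area}
\int_W\gamma(F(x))\,|\det\nabla F(x)|\,dx\ge1.
\end{equation}
The appendices use simplicial and cellular approximation, as in~\cite{Hat02}.

\section{Pseudo-Global Stability and Bad Seeds}\label{sec:def}

A learner $\A(S;r)$ receives a dataset $S\sim D^m$ and a shared seed $r$, and may also toss private coins. Write $p_{r,D}(h)=\Pr[\A(S;r)=h]$, where the probability is over $S$ and the private coins.

\begin{defn}[Pseudo-Global Stability~\cite{GKM21}]
The learner is \emph{$(\alpha,\beta)$-accurate $(\eta,\nu)$-pseudo-globally stable} if for each realizable $D$ one can assign a hypothesis $h_r$ to each seed so that $\Pr_r[\err_D(h_r)\le\alpha]\ge1-\beta$ and $\Pr_r[p_{r,D}(h_r)\ge\eta]\ge\nu$.
\end{defn}

It is convenient to merge the two ways in which a seed can fail.

\begin{defn}[Failure Probability]
A seed $r$ is \emph{good} for $D$ if some $h$ has $\err_D(h)\le\alpha$ and $p_{r,D}(h)\ge\eta$, and \emph{bad} otherwise. We set
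\[
\fail_{\alpha,\eta}(\A)=\sup_{D\text{ realizable}}\Pr_r[r\text{ is bad for }D],
\qquad
\beta^*_{C,\alpha,\eta}(m)=\inf_{m\text{-sample }\A}\fail_{\alpha,\eta}(\A).
\]
\end{defn}

If $\fail_{\alpha,\eta}(\A)\le\beta$, then $\A$ is $(\alpha,\beta)$-accurate $(\eta,1-\beta)$-pseudo-globally stable. Conversely, the latter property gives $\fail_{\alpha,\eta}(\A)\le2\beta$.

\section{Lower Bound}

This section proves Theorem~\ref{thm:lower}. We first show that a family of smooth bumps with overlap $k$ must miss a definite fraction of the sphere (Lemma~\ref{lem:sphere}). We then extract such a family from each seed of a learner.

\subsection{From Small Overlap to Uncovered Volume}

\begin{lemma}\label{lem:sphere}
Let $n>2k$ and $\kappa>0$. For $h$ in a finite set, let $\phi_h:\Sp^{n-1}\to[0,1]$ be $L$-Lipschitz, and let $u_h\in\R^n$ have norm at most one. Suppose that for every $z\in\Sp^{n-1}$:
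\\
(a) at most $k$ of the values $\phi_h(z)$ are nonzero, and
\\
(b) $\phi_h(z)>0$ implies $\langle z,u_h\rangle\ge\kappa$.
\\
Then the set $B=\{z:\phi_h(z)<1\text{ for all }h\}$ has normalized surface measure
\[
\mu(B)\ge\left(1+\frac{L+3}{\kappa(n-2k)}\right)^{-k}.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. For $x\in\R^n\setminus\{0\}$, define
\[
\psi_h(x)=\clip\Big(\frac{\|x\|}{\varepsilon}-1\Big)\cdot\phi_h\Big(\frac{x}{\|x\|}\Big),
\qquad
s_h(x)=\frac1{\kappa\|x\|}\ln\frac1{1-\psi_h(x)}\in[0,\infty],
\]
and let both be zero at the origin. Both functions are continuous, since they vanish for $\|x\|\le\varepsilon$. On the open set $W=\{x:\psi_h(x)<1\text{ for all }h\}$, consider the locally Lipschitz map
\[
F(x)=x+\sum_hs_h(x)\,u_h .
\]

\paragraph{(Surjectivity)}
Let $y\in\R^n$ and $T>\|y\|/\kappa$. By (a), the continuous map $x\mapsto y-\sum_h\min\{s_h(x),T\}u_h$ sends the closed ball of radius $kT$ around $y$ into itself. By Brouwer's theorem it has a fixed point $x$. If $x\ne0$, then (b) gives
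\[
\|y\|\ge\Big\langle y,\frac{x}{\|x\|}\Big\rangle\ge\kappa\sum_h\min\{s_h(x),T\},
\]
so $s_h(x)<T$ for every $h$. The same holds trivially if $x=0$. Hence $x\in W$ and $F(x)=y$.

\paragraph{(Volume Analysis)}
Let $\gamma$ be the standard Gaussian density. By (b), we have $\|F(x)\|^2\ge\|x\|^2+2\kappa\|x\|\sum_hs_h(x)$, and therefore
\begin{equation}\label{eq:dens}
\gamma(F(x))\le\gamma(x)\prod_h(1-\psi_h(x)).
\end{equation}
Consider a nonzero $x\in W$ at which every $\psi_h$ is differentiable; almost every point of $W$ qualifies. Let $J=\{h:\psi_h(x)>0\}$, so that $|J|\le k$. For $h\notin J$, the point $x$ minimizes $s_h$, so $\nabla s_h(x)=0$. Thus $\nabla F=I+\sum_{h\in J}u_h(\nabla s_h)^\top$, and Sylvester's determinant identity gives
\[
\det\nabla F=\sum_{J'\subseteq J}\det\big(\langle\nabla s_h,u_{h'}\rangle\big)_{h,h'\in J'}.
\]
By Cauchy--Binet, Cauchy--Schwarz and Hadamard's inequality, the term for $J'$ has absolute value at most $\prod_{h\in J'}\|\nabla s_h\|\,\|u_h\|$. Hence
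\begin{equation}\label{eq:det}
|\det\nabla F(x)|\le\prod_{h\in J}(1+\|\nabla s_h(x)\|).
\end{equation}
The radial cutoff has slope $1/\varepsilon$ only where $\|x\|\le2\varepsilon$, so $\|\nabla\psi_h(x)\|\le(L+2)/\|x\|$. Differentiating $s_h$ and using $t\ln(1/t)\le1$, we obtain
\begin{equation}\label{eq:grad}
(1-\psi_h(x))\,\|\nabla s_h(x)\|\le\frac{\Lambda}{\|x\|^2},\qquad\text{where }\Lambda=\frac{L+3}{\kappa}.
\end{equation}
Substituting \eqref{eq:dens}--\eqref{eq:grad} into~\eqref{eq:area} yields
\[
1\le\int_W\gamma(x)\Big(1+\frac\Lambda{\|x\|^2}\Big)^k dx .
\]
The integrand does not depend on $\varepsilon$, and it is integrable on $\R^n$ because $n>2k$. Every $x\in W$ has $\|x\|<2\varepsilon$ or $x/\|x\|\in B$. Letting $\varepsilon\to0$, we get $1\le\mu(B)\cdot\E(1+\Lambda/Q)^k$, where $Q$ is chi-squared with $n$ degrees of freedom. For $j\le k$,
\[
\E\,Q^{-j}=\prod_{i=1}^j\frac1{n-2i}\le(n-2k)^{-j}.
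\]
The binomial theorem now gives $\E(1+\Lambda/Q)^k\le(1+\Lambda/(n-2k))^k$, which proves the lemma.
\end{proof}

\subsection{From Learners to Families of Small Overlap}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor(d-1)/2\rfloor$. Then $n\ge4k$, so $n-2k\ge n/2\ge d/6$. Take a shattered set $\{x_0,\dots,x_{2n}\}$, and take $\kappa$ and $E$ from Theorem~\ref{thm:kashin}. Put $a=\alpha/\kappa^2$, which is at most one if $K\ge\kappa^{-2}$. For each unit vector $z\in E$, define a realizable distribution by
\[
D_z(x_0,0)=1-a,\qquad D_z(x_i,\mathbf 1[z_i>0])=a z_i^2\quad(1\le i\le 2n).
\]
We have $\hel(D_z,D_{z'})\le\sqrt a\,\|z-z'\|$, because $z_i^2+(z'_i)^2\le(z_i-z_i')^2$ whenever the labels of $x_i$ differ.

For a hypothesis $h$, let $u_h$ be the orthogonal projection onto $E$ of the unit vector $(2h(x_i)-1)_{i=1}^{2n}/\sqrt{2n}$. Suppose that $\err_{D_z}(h)\le\alpha$, and let $M=\{i\ge1:h(x_i)\ne\mathbf 1[z_i>0]\}$. Then $\sum_{i\in M}z_i^2\le\kappa^2$, so $\sum_{i\in M}|z_i|\le\kappa\sqrt{2n}$, and
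\begin{equation}\label{eq:cap}
\langle z,u_h\rangle=\frac{\|z\|_1-2\sum_{i\in M}|z_i|}{\sqrt{2n}}\ge2\kappa .
\end{equation}

Fix an $m$-sample learner and a seed $r$. On the unit sphere of $E$, define
\[
\phi_h(z)=\clip\left(\min\left\{\frac{\sqrt{p_{r,D_z}(h)}-1/\sqrt{k+1}}{\Delta},\ \frac{\langle z,u_h\rangle}{\kappa}-1\right\}\right).
\]
If $\phi_h(z)>0$, then $p_{r,D_z}(h)>1/(k+1)$ and $\langle z,u_h\rangle>\kappa$. This verifies (a) and (b) of Lemma~\ref{lem:sphere}. By Lemma~\ref{lem:hel}, each $\phi_h$ is $L$-Lipschitz with $L=(1+\sqrt{\alpha m}/\Delta)/\kappa$.

If $r$ is good for $D_z$, then~\eqref{eq:cap} shows that $\phi_h(z)=1$ for some $h$. Hence, for a large enough absolute constant $K$,
\[
\mu\{z:r\text{ is bad for }D_z\}\ge\Big(1+\frac{6(L+3)}{\kappa d}\Big)^{-k}\ge\Big(K+\frac{K\sqrt{\alpha m}}{\Delta d}\Big)^{-k}.
\]
This holds for every $r$. By Fubini's theorem, there is a $z$ for which a random seed is bad with at least this probability.
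\end{proof}

\section{One Learner for All Agreement Levels}

We now prove Theorem~\ref{thm:upper}. It follows from a transformation that applies to any replicable learner.

\begin{theorem}\label{thm:transform}
Suppose that an $m$-sample learner $\A$ satisfies~\eqref{eq:rep} for every realizable $D$. Then there is a $2m$-sample learner $\A'$ such that, for all integers $k\ge2$ and all $\eta\in(1/2,1)$,
\[
\fail_{\alpha,1/k}(\A')\le(256k^2\rho)^k+2k\delta,
\qquad
\fail_{\alpha,\eta}(\A')\le\frac{24\rho}{1-\eta}+4\delta .
\]
\end{theorem}

To deduce Theorem~\ref{thm:upper}, we may assume that its parameter $\rho$ is less than one. Apply Theorem~\ref{thm:zhang} with disagreement probability $\rho_0=\rho/300$ and with $\delta=\exp(-1/\rho_0)$. This takes at most $m/2$ samples if $K'$ is large. Since $\delta\le k!\,\rho_0^k$ for all $k\ge1$, we have $2k\delta\le(2k\rho_0)^k$ and $4\delta\le4\rho_0$. Both bounds follow.

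The proof of Theorem~\ref{thm:transform} needs two lemmas.

\subsection{From Two Runs to Many Runs}

\begin{lemma}\label{lem:distinct}
Let $\bar P$ be a distribution on $\Omega$ and let $k\ge1$. Let $P_0,\dots,P_k$ be independent random distributions with $\E\,\tv(P_j,\bar P)\le\rho$. Using one independent sequence of darts,
\[
\Pr[\CS(P_0),\dots,\CS(P_k)\text{ are pairwise distinct}]\le(8k\rho)^k .
\]
\end{lemma}

\begin{proof}
Condition on $P_0,\dots,P_k$. Let $N=|\Omega|$ and $\tau_j=\tv(P_j,\bar P)$, and let $E_j$ be the symmetric difference of $R(P_j)$ and $R(\bar P)$. A dart lands in $R(P_j)$ with probability $1/N$, and in $E_j$ with probability $2\tau_j/N$.

Suppose that the outputs are distinct. Then so are the selected darts. Renumber the runs temporarily so that their darts have positions $i_0<\dots<i_k$. Dart $i_l$ lies in $R(P_l)$, and outside $R(P_j)$ for all $j>l$. For each $l<k$, we charge this dart to a run:
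\begin{itemize}
\item If it lies outside $R(\bar P)$, we charge it to run $l$.
\item Otherwise, we charge it to the least $j>l$ such that $j=k$ or dart $i_j$ lies in $R(\bar P)$.
\end{itemize}
No run is charged twice, and a dart charged to run $j$ lies in $E_j$.

In the original numbering, there are therefore a run $j^*$ (the last one to stop), an injection $\iota:\{1,\dots,k\}\to\{0,\dots,k\}$, and positions $a_1<\dots<a_k$ with the following property. Each dart $a_l$ lies in $E_{\iota(l)}$, and the other $a_k-k$ darts before position $a_k$ miss $R(P_{j^*})$. For fixed $j^*$ and $\iota$, this has probability at most
\[
\sum_{a_1<\dots<a_k}\Big(1-\frac1N\Big)^{a_k-k}\prod_{l=1}^k\frac{2\tau_{\iota(l)}}N=\prod_{l=1}^k2\tau_{\iota(l)} .
\]
By independence, the expectation of this product is at most $(2\rho)^k$. There are $(k+1)\cdot(k+1)!\le(4k)^k$ choices of $j^*$ and $\iota$.
\end{proof}

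\subsection{From Short Lists to Agreement}

If $k$ outputs carry almost all the probability, then one of them has probability almost $1/k$. The next lemma removes the second ``almost''. For a distribution $q$ on a finite ordered set and $\theta\in[0,1]$, let $q_\theta$ be the law of the following procedure. Draw twice from $q$. Return the smaller draw with probability $\theta$, and the first draw otherwise. Then
\begin{equation}\label{eq:qtheta}
q_\theta(h)=q(h)+\theta\,q(h)\Big(1-q(h)-2\sum_{h'<h}q(h')\Big)\le2q(h).
\end{equation}

\begin{lemma}\label{lem:tie}
Let $k\ge2$, let $H$ be a set of at most $k$ elements, and put $\xi=1-q(H)$. The set
\[
\Theta=\{\theta\in[0,1]:q_\theta(h)<1/k\text{ for all }h\in H\}
\]
has Lebesgue measure at most $32k\xi$. Moreover, if $\Theta\ne\emptyset$ and $\xi\le1/(32k)$, then $|H|=k$ and $q(h)\ge1/(4k)$ for all $h\in H$.
\end{lemma}

\begin{proof}
We may assume that $\xi\le1/(32k)$ and that there is some $\theta\in\Theta$. By~\eqref{eq:qtheta}, we have $q_\theta(H)\ge1-2\xi>1-1/k$. This forces $|H|=k$ and
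\begin{equation}\label{eq:window}
1/k-2\xi\le q_\theta(h)<1/k\qquad\text{for all }h\in H.
\end{equation}
In particular, $q(h)\ge q_\theta(h)/2\ge1/(4k)$ on $H$.

Let $h$ be the least element of $H$. The slope of $q_\theta(h)$ as a function of $\theta$ is at least $q(h)(1-q(h)-2\xi)$. This is nonnegative, since another element of $H$ has mass at least $1/(4k)>2\xi$. Hence $q(h)\le q_\theta(h)<1/2$, and the slope is in fact at least $1/(16k)$. So~\eqref{eq:window} confines $\theta$ to an interval of length $32k\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transform}]
Fix an order on $2^X$. Let $P_S$ be the law of $\A(S;r)$ over all the randomness of $\A$, with $S$ held fixed. The new learner is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{The learner $\A'$.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Shared seed:} a sequence of darts for $\Omega=2^X$, and a uniform $\theta\in[0,1]$
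\STATE Draw $S,S'\sim D^m$, and let $h=\CS(P_S)$ and $h'=\CS(P_{S'})$
\STATE Using a private coin, output $\min\{h,h'\}$ with probability $\theta$, and $h$ otherwise
\end{algorithmic}
\end{algorithm}

Fix $D$, and let $q$ be the law of $\CS(P_S)$ given the darts. Given the whole seed, the output of $\A'$ has law $q_\theta$.

\paragraph{(Stability Analysis)}
Let $\bar P=\E_SP_S$. By convexity and~\eqref{eq:rep}, we have $\E\,\tv(P_S,\bar P)\le\E\,\tv(P_S,P_{S'})\le\rho$. Let $\Pi_k(q)$ be the probability that $k+1$ independent draws from $q$ are distinct. Lemma~\ref{lem:distinct} says that $\E\,\Pi_k(q)\le(8k\rho)^k$.

For $k\ge2$, apply Lemma~\ref{lem:tie} to the set $H$ of the $k$ most likely values under $q$ (or to the whole support, if it is smaller). We claim that
\[
|\Theta|\le(32k)^k\,\Pi_k(q).
\]
Each draw avoids the at most $k$ earlier ones with probability at least $\xi$, so $\Pi_k(q)\ge\xi^k$. This proves the claim when $\xi>1/(32k)$. If instead $\xi\le1/(32k)$ and $\Theta\ne\emptyset$, then $\Pi_k(q)\ge(k+1)!\,(4k)^{-k}\xi$. The claim then follows from $|\Theta|\le32k\xi$ and $32k/(k+1)!\le8^k$. Taking expectations gives
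\[
\Pr\big[\max_hq_\theta(h)<1/k\big]\le(256k^2\rho)^k.
\]

For $\eta>1/2$, note that two runs of $\A'$ agree whenever their four calls to $\CS$ agree. Hence $\E[1-\max_hq_\theta(h)]\le\E[1-\sum_hq_\theta(h)^2]\le3\,\E\,\Pi_1(q)\le24\rho$. By Markov's inequality, $\Pr[\max_hq_\theta(h)<\eta]\le24\rho/(1-\eta)$.

\paragraph{(Accuracy Analysis)}
Correlated sampling preserves marginals, so the output of $\A'$ has error above $\alpha$ with probability at most $2\delta$. For any $\eta$, the probability that some hypothesis with error above $\alpha$ has $q_\theta(h)\ge\eta$ is therefore at most $2\delta/\eta$. Adding this to the two stability bounds completes the proof.
\end{proof}

\section{Conclusions and Future Directions}

We have determined the worst-case trade-off between the two parameters of pseudo-global stability for each fixed $\eta$, and we have shown that the rate of an individual class is governed by a topological integer. Three questions remain.
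\begin{itemize}
\item Is there a total class with $k<e_k(C,\alpha)<\infty$ for all small $\alpha$? By Theorem~\ref{thm:which}, this requires $k\ge\max\{3,\vc(C)\}$.
\item What is the exact dependence on $\eta$ in Corollary~\ref{cor:tight}? At $\eta=1/k$, our two sample bounds differ by a polynomial in $k$, and the gap widens as $\eta$ approaches $1/(k+1)$ from above.
\item Can a polynomial-time learner match Corollary~\ref{cor:tight}, for instance for the class of all functions on $d$ points? Our learners are not computationally efficient.
\end{itemize}

\appendix

\section{The Exponent of a Class}

This appendix proves Theorem~\ref{thm:integer}. The realizable distributions of $C$ form a union of faces of the probability simplex on $X\times\{0,1\}$, and hence a finite simplicial complex $\MK$. Let $\MK_j$ be its $j$th barycentric subdivision. The \emph{mesh} of $\MK_j$, that is, the largest $\ell_1$-diameter of its simplices, tends to zero. The \emph{$e$-skeleton} $\MK_j^{(e)}$ is the union of the simplices of dimension at most $e$, and it grows with $j$. We will often use that $|\err_D(h)-\err_{D'}(h)|\le\|D-D'\|_1$.

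\begin{defn}[Exponent]\label{def:exp}
A \emph{$(k,\alpha)$-cover} of $Z\subseteq\MK$ is a cover of $Z$ by relatively open sets $(V_h)_{h\in2^X}$ such that $\err_D(h)<\alpha$ for all $D\in V_h$, and every point lies in at most $k$ of the sets. The \emph{exponent} $e_k(C,\alpha)$ is the least $e$ such that, for some $j$, the skeleton $\MK_j^{(e)}$ has no $(k,\alpha)$-cover. It is $\infty$ if there is no such $e$, that is, if $\MK$ itself has a $(k,\alpha)$-cover.
\end{defn}

The exponent is nondecreasing in $\alpha$, and it is either $\infty$ or at most $\dim\MK$. It therefore has finitely many jumps.

It is also at least $k$. To see this, take $j$ so large that the mesh is below $\alpha$. Cover $\MK_j^{(k-1)}$ by the open stars of its vertices, so that each point lies in at most $k$ stars. Label each star by a hypothesis with zero error at its vertex, and merge stars with equal labels. This is a $(k,\alpha)$-cover, and it restricts to one on every coarser skeleton.

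For the rest of this appendix, $\alpha$ is not a jump and $e=e_k(C,\alpha)$. Constants may depend on $C,\alpha,\eta$, but not on $D$ or $m$.

\subsection{From Learners to Covers}

\begin{lemma}
If $e<\infty$, then $\beta^*_{C,\alpha,\eta}(m)=\Omega(m^{-e/2})$.
\end{lemma}

\begin{proof}
Choose $\alpha'>\alpha$ with the same exponent, and a skeleton $Z=\MK_j^{(e)}$ that has no $(k,\alpha')$-cover. Fix
\[
0<\tau<\min\big\{\sqrt\eta-1/\sqrt{k+1},\ \sqrt{\alpha'}-\sqrt\alpha\big\}.
\]
A simplex of $Z$ with vertices $D_0,\dots,D_l$, where $l\le e$, is the image of $\Sp^l$ under $u\mapsto\sum_iu_i^2D_i$. This map is $1$-Lipschitz into the Hellinger metric, by the triangle inequality at each labeled example. So $Z$ has a Hellinger $(\tau/\sqrt m)$-net $\mathcal N$ of size $O(m^{e/2})$.

Suppose that an $m$-sample learner has failure probability below $1/|\mathcal N|$. Then some seed $r$ is good for every member of $\mathcal N$. By Lemma~\ref{lem:hel}, passing from a net point to a distribution within distance $\tau/\sqrt m$ changes each of $\sqrt{p_{r,D}(h)}$ and $\sqrt{\err_D(h)}$ by at most $\tau$. Hence the open sets
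\[
V_h=\{D\in Z:\ p_{r,D}(h)>1/(k+1),\ \err_D(h)<\alpha'\}
\]
cover $Z$. No point lies in $k+1$ of them, which contradicts the choice of $Z$.
\end{proof}

\subsection{From Covers to Learners}

\begin{lemma}
We have $\beta^*_{C,\alpha,\eta}(m)=O(m^{-e/2})$ if $e<\infty$, and $\beta^*_{C,\alpha,\eta}(m)\le2^{-\Omega(m)}$ if $e=\infty$.
\end{lemma}

\begin{proof}
Choose $\alpha'<\alpha$ with the same exponent, let $\tau=(\alpha-\alpha')/2$, and take $j$ such that the mesh is at most $\tau$. Let $Z=\MK_j^{(e-1)}$, or $Z=\MK$ if $e=\infty$. Take a $(k,\alpha')$-cover of $Z$ and shrink it to a cover by compact sets $F_h\subseteq V_h$. Any $k+1$ of these sets have empty intersection. By compactness, there is $\varepsilon\in(0,\tau]$ such that every closed $\ell_1$-ball of radius $\varepsilon$ centered in $Z$ meets at most $k$ of them.

\paragraph{(A Random Projection)}
If $e=\infty$, let $\Phi$ be the identity. Otherwise, let $V$ be the vertex set of $\MK_j$, and let $(\lambda_v(D))_{v\in V}$ be the barycentric coordinates of $D$. The seed consists of independent uniform weights $w_v\in[1,2]$. Put $y_v=w_v\lambda_v(D)$, and let $y_{(1)}\ge y_{(2)}\ge\cdots$ be these values in sorted order. Define
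\[
G(D)=y_{(1)}-y_{(e+1)},\qquad b_v=\max\{y_v-y_{(e+1)},0\},\qquad \Phi(D)=\frac{\sum_vb_v\,v}{\sum_vb_v}.
\]
If $G(D)=0$, let $\Phi(D)$ be the first vertex with $\lambda_v(D)>0$. At most $e$ of the $b_v$ are positive, and only where $\lambda_v(D)>0$. Thus $\Phi(D)\in Z$ and $\|\Phi(D)-D\|_1\le\tau$.

We need two facts about this projection. The first is that, for every $D$ and $t\ge0$,
\begin{equation}\label{eq:gap}
\Pr_w[G(D)\le t]=O(t^e).
\end{equation}
It suffices to check this for $t\le1/(2|V|)$. Since $y_{(1)}\ge1/|V|$, the event requires $e+1$ vertices with $\lambda_v(D)\ge1/(4|V|)$ whose values $y_v$ are within $t$ of each other. These values are independent and have densities at most $4|V|$. A union bound over the vertices gives~\eqref{eq:gap}.

For the second fact, let $\hat D$ be the empirical distribution of $m$ samples from $D$. The segment from $D$ to $\hat D$ lies in $\MK$, where $\lambda$ is continuous and piecewise linear. So each $b_v$, and also $G$, changes by $O(\|\hat D-D\|_1)$ from $D$ to $\hat D$. Since $\sum_vb_v\ge G(D)$ at $D$, there is a constant $K_1$ such that
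\begin{equation}\label{eq:close}
G(D)>K_1\|\hat D-D\|_1\quad\Longrightarrow\quad\|\Phi(\hat D)-\Phi(D)\|_1\le\varepsilon.
\end{equation}

\paragraph{(The Learner)}
Output the first $h$ with $\Phi(\hat D)\in F_h$. Let $H$ be the set of hypotheses $h$ such that $F_h$ meets the ball of radius $\varepsilon$ around $\Phi(D)$. This set depends only on $D$ and the seed. It has at most $k$ members, and each has error below $\alpha'+\varepsilon+\tau\le\alpha$ on $D$.

Let $\xi$ be the probability, given the seed, that the output is outside $H$. If $e<\infty$, then~\eqref{eq:gap}, \eqref{eq:close} and the independence of $w$ and $\hat D$ give
\[
\E\,\xi\le\Pr\big[G(D)\le K_1\|\hat D-D\|_1\big]=O\big(\E\|\hat D-D\|_1^e\big)=O(m^{-e/2}),
\]
where the last step uses Hoeffding's inequality. If $e=\infty$, then $\xi\le\Pr[\|\hat D-D\|_1>\varepsilon]\le2^{-\Omega(m)}$.

For $k=1$, Markov's inequality bounds the failure probability by $\E\,\xi/(1-\eta)$. For $k\ge2$, add a uniform $\theta$ to the seed and combine two runs as in~\eqref{eq:qtheta}. By Lemma~\ref{lem:tie}, the resulting $2m$-sample learner has failure probability at most $32k\,\E\,\xi$, since $\eta\le1/k$.
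\end{proof}

\section{Which Exponents Occur}

This appendix proves Theorem~\ref{thm:which}. A $(k,\alpha)$-cover of a skeleton $Z$ has a subordinate partition of unity. This is a continuous map $\psi$ from $Z$ to distributions on $2^X$, such that $\psi(D)$ is supported on at most $k$ hypotheses, each of error below $\alpha$ on $D$. Conversely, such a map gives the $(k,\alpha)$-cover $V_h=\{\psi_h>0\}$.

\subsection{The Dichotomy Above One Third}

\begin{proof}[Proof of Theorem~\ref{thm:which}(i)]
Suppose that $e_k(C,\alpha)>k$. Choose $\alpha'<\alpha$ with the same exponent, and $j$ such that the mesh is at most $\alpha-\alpha'$. Let $\psi$ be a partition of unity for a $(k,\alpha')$-cover of $\MK_j^{(k)}$.

For a simplex $\sigma$ of $\MK_j$, let $H_\sigma$ be the set of hypotheses with error below $\alpha'$ somewhere on $\sigma$. Let $N_\sigma$ be the set of distributions supported on at most $k$ members of $H_\sigma$. These sets grow with $\sigma$, and $\psi(\sigma)\subseteq N_\sigma$ when $\dim\sigma\le k$.

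The space $N_\sigma$ is a finite set if $k=1$ and a graph if $k=2$. In both cases, every map $\Sp^l\to N_\sigma$ with $l\ge k$ is null-homotopic. We can therefore extend $\psi$ over the remaining simplices, in order of dimension, while keeping $\psi(\sigma)\subseteq N_\sigma$. Each member of $H_\sigma$ has error below $\alpha$ on all of $\sigma$. So $\MK$ has a $(k,\alpha)$-cover, and $e_k(C,\alpha)=\infty$.
\end{proof}

\subsection{From Homotopy Classes to Exponents}

Suppose that $\{x_1,\dots,x_k\}$ is shattered, and let $O\subseteq\MK$ be the subcomplex of distributions supported on these points. The map $t(D)=(D(x_i,1)-D(x_i,0))_{i=1}^k$ identifies $O$ with the unit $\ell_1$-sphere in $\R^k$. In particular, $O$ is homeomorphic to $\Sp^{k-1}$.

\begin{lemma}\label{lem:obstruct}
Let $e\ge k$. Suppose that a map $f:\Sp^{e-1}\to O$ is null-homotopic in $\MK$ but not in $O$. Then $e_k(C,\alpha)\le e$ for all $\alpha<1/k$.
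\end{lemma}

\begin{proof}
By cellular approximation, $f$ is null-homotopic already in $Z=\MK^{(e)}$, which contains $O$. Suppose that $Z$ has a $(k,\alpha)$-cover, with partition of unity $\psi$. For each $h$, choose $u_h\in\R^k$ in the open orthant with signs $(2h(x_i)-1)_{i=1}^k$, in such a way that any $k$ of these vectors are linearly independent. Then $g=\sum_h\psi_hu_h$ maps $Z$ into $\R^k\setminus\{0\}$, so $g\circ f$ is null-homotopic there.

Every $D\in O$ gives mass at least $1/k>\alpha$ to some $x_i$. All hypotheses in the support of $\psi(D)$ label this point correctly, so $g(D)_i$ and $t(D)_i$ are nonzero and have the same sign. The straight-line homotopy from $g|_O$ to $t$ therefore avoids the origin, and $t\circ f$ is null-homotopic in $\R^k\setminus\{0\}$. But $t:O\to\R^k\setminus\{0\}$ is a homotopy equivalence, so $f$ is null-homotopic in $O$. This is a contradiction.
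\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:which}(ii)]
If $\{x_0,\dots,x_k\}$ is shattered, then $\MK$ contains the cone over $O$ with apex $(x_0,0)$. Apply Lemma~\ref{lem:obstruct} with $e=k$ to a homeomorphism $\Sp^{k-1}\to O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:which}(iii)]
Let $O$ be the complex above on $k$ points $x_1,\dots,x_k$. By simplicial approximation, there are a triangulation $T$ of $\Sp^{e-1}$ and a simplicial map $f:T\to O$ that is not null-homotopic.

The domain $X$ consists of $x_1,\dots,x_k$, the vertices of $T$, and one more point $o$. We identify each point $v$ other than $x_1,\dots,x_k$ with the labeled example $(v,1)$, and each partial concept with the set of examples that it defines. Let $C$ consist of
\[
\text{the faces of }O,\qquad\text{the sets }\sigma\cup f(\sigma),\qquad\text{and the sets }\sigma\cup\{o\},
\]
where $\sigma$ ranges over the faces of $T$. None of these sets gives a point both labels. The first two kinds span a complex $M$. The third kind spans the cone $B$ over $T$, which is an $e$-dimensional ball. We have $\MK=M\cup B$ and $M\cap B=T$.

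\paragraph{(The Exponent Is at Most $e$)}
A straight-line homotopy inside the simplices $\sigma\cup f(\sigma)$ joins $f$ to the inclusion of $T$ in $\MK$. This inclusion is null-homotopic in $B$, so Lemma~\ref{lem:obstruct} applies.

\paragraph{(The Exponent Is at Least $e$)}
Any skeleton $Z=\MK_j^{(e-1)}$ misses some interior point $b$ of the ball $B$. Define $R:\MK\setminus\{b\}\to O$ as follows. On $M$, move the mass of each vertex $v$ of $T$ to $f(v)$, and leave the remaining mass in place. On $B\setminus\{b\}$, first retract onto the boundary $T$ and then apply $f$. The two rules agree on $T$, so $R$ is continuous.

Since $\dim O=k-1$, the complex $O$ has a $(k,\alpha)$-cover $(V_h)$. We may assume that its hypotheses equal one outside $\{x_1,\dots,x_k\}$, since this does not change their errors on $O$. Such hypotheses can err only on examples at $x_1,\dots,x_k$, and $R$ never decreases the mass of one of these examples. Thus $\err_D(h)\le\err_{R(D)}(h)$, and the sets $Z\cap R^{-1}(V_h)$ form a $(k,\alpha)$-cover of $Z$.
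\end{proof}

\end{document}
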